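# The polynomial-time threshold of the multi-criteria weighted MAX-CUT problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the MAX-CUT problem with $k$ weight functions and look for a random cut whose expected weight, on every criterion, is a large fraction of that criterion's own optimum. Angel, Bampis and Gourvès asked whether a ratio above $1/2$ can be reached in polynomial time when $k\ge3$. We show that it can, for every $k$. The best ratio that always exists is $\frac12+\frac1{2(2^k-1)}$. The best polynomial-time ratio is $\frac12+(\kappa+o(1))2^{-k-1}$ for a constant $\kappa\ge0.677$, a bound obtained by rounding semidefinite programs with octonion multiplication.

If $\mathbf{NP}\neq\mathbf{RP}$ then $\kappa<1$, and if moreover the Unique Games Conjecture holds then $\kappa\le0.862$. Under these two assumptions we find the leading constant for MAX-$q$-CUT: the best polynomial-time ratio is $1-\frac1q+(2+o(1))\frac{\ln q}{q^{k+1}}$ as $q\to\infty$, uniformly in $k$.

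*Keywords:* Multicriteria optimization; MAX-CUT; Semidefinite programming; Hardness of approximation

## 1. Introduction

An instance of the weighted MAX-$q$-CUT problem is a graph $G=(V,E)$ whose edges have non-negative weights. One looks for a map $\sigma:V\to[q]$, called a $q$-cut, that maximizes
$$W(\sigma)=\sum_{vv'\in E:\ \sigma(v)\ne\sigma(v')}w(vv').$$
The case $q=2$ is MAX-CUT. A uniformly random $q$-cut has ratio $u=1-1/q$. Semidefinite programming gives $\alpha_{GW}=0.8785\ldots$ for $q=2$ [13], and $u+(2+o(1))(\ln q)/q^2$ for large $q$ [12]. Matching hardness results [16,18] follow from Khot's Unique Games Conjecture (UGC) [15]. A proof of UGC was recently announced [20]; we keep it as an explicit hypothesis.

This article deals with $k$ weight functions on the same graph. It follows the *simultaneous approach* of Stein and Wein [21], in which each criterion is compared with its own optimum, although no single solution need reach all these optima.

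Angel, Bampis and Gourvès [1] brought this approach to MAX-CUT. For two criteria they gave a randomized algorithm with ratio $0.54297$ and proved an upper bound of $2/3$. For three or more criteria they showed that no deterministic guarantee is possible, so randomization is necessary. They asked whether a polynomial-time algorithm can then beat the ratio $1/2$ of a uniformly random cut. They also asked for guarantees that differ between the criteria.

Later work mostly uses other benchmarks. Bhangale, Kopparty and Sachdeva [7] compare the output with a *feasible* cut. In that model Bhangale et al. [6] reach $0.878$ for fixed $k$, and Bhangale and Khot [5] rule out $\alpha_{GW}$ under UGC. Distributions over cuts also appear in fractional cut covering [4] and in group-fair optimization [22]. A guarantee of $0.878$ against the best cut or the best distribution does not settle the question of [1]: for $k\ge4$, the ratio that exists is so close to $1/2$ that this loss brings it below $1/2$.

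Let $\alpha^*(q,k)$ be the largest ratio that some random $q$-cut achieves on every instance, in expectation and on all $k$ criteria. Let $\alpha(q,k)$ be the supremum of the ratios of randomized polynomial-time algorithms. The quantity
$$\kappa(q,k)=\frac{\alpha(q,k)-u}{\alpha^*(q,k)-u}$$
is the share of the possible gain over a uniform $q$-cut that can be obtained efficiently.

**Main Theorem.** *Let $q\ge2$ and $k\ge1$.*

1. *We have $\alpha^*(q,k)=u+u/(q^k-1)$.*
2. *We have $\kappa(q,k)\ge\theta_q$, where $\theta_q>0$ does not depend on $k$ and $\theta_2=2/\pi$.*
3. *The limit $\kappa_q=\lim_{k\to\infty}\kappa(q,k)$ exists, and $\kappa_2\ge 8192/(1225\pi^2)>0.677>2/\pi$.*
4. *If $\mathbf{NP}\ne\mathbf{RP}$, then $\sup_k\kappa(2,k)<1$.*
5. *If $\mathbf{NP}\ne\mathbf{RP}$ and UGC holds, then $\kappa(2,k)\le2-1/\alpha_{GW}<0.862$, and $\kappa(q,k)=(2+o(1))(\ln q)/q$ as $q\to\infty$, uniformly in $k$.*

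Statements 1–3 use no complexity assumption. The exact value of $\kappa_2$ is not determined here.

The algorithms of [1] first compute one cut per criterion and then combine the cuts by a product construction. We keep the idea of a product but apply it before rounding, so that the rounding loss is paid only once and only on the gain.

The paper is organized as follows. Section 2 fixes the notation, and Section 3 describes all vectors of ratios that can be guaranteed to exist. Sections 4 and 5 each present an algorithm. Section 6 proves that the limit exists, and Section 7 contains the hardness results. Open questions are given in Section 8.

## 2. Formalization and notation

Criterion $i\in[k]$ has weights $w_i\ge0$, objective function $W_i$ and optimum $OPT_i$. A random $q$-cut $\sigma$ is *$(\alpha_1,\ldots,\alpha_k)$-expected approximate* if $E[W_i(\sigma)]\ge\alpha_iOPT_i$ for all $i$. Unless stated otherwise, every criterion is scaled to have total weight 1. We put $\eta_i=1-OPT_i$, so that $0\le\eta_i\le1/q$.

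Let $e_1,\ldots,e_q\in\mathbb R^{q-1}$ be unit vectors with pairwise inner products $-1/(q-1)$. Then $u(1-\langle e_a,e_b\rangle)$ is the indicator of $a\neq b$. Their convex hull $\Delta$ contains the ball of radius $1/(q-1)$ about the origin. For $q=2$ we have $\Delta=[-1,1]$.

Let $F=(F_v)_{v\in V}$ be random points of $\Delta$. To *round $F$ independently* is to choose the colours independently given $F$, with $E[e_{\sigma(v)}\mid F]=F_v$. This gives
$$E[W_i(\sigma)]=u\,(1-C_i(F)),\qquad\text{where } C_i(F)=\sum_{vv'\in E}w_i(vv')\,E\langle F_v,F_{v'}\rangle .$$
The ratio on criterion $i$ is therefore at least $u(1+\delta)$ if and only if
$$C_i(F)\le\eta_i-\delta(1-\eta_i).\tag{1}$$
This applies in particular to a random $q$-cut, with $F_v=e_{\sigma(v)}$.

Let $J$ be the all-ones matrix. We write the relaxation of Frieze and Jerrum [12] as
$$\min\ \sum_{vv'\in E}w_i(vv')Y_{vv'}\quad\text{subject to}\quad Y-J/q\succeq0,\quad Y_{vv}=1,\quad Y_{vv'}\ge0.\tag{SDP$_i$}$$
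For any $q$-cut, the indicator matrix of $\sigma(v)=\sigma(v')$ is feasible. So the value of (SDP$_i$) is at most $\eta_i$. All entries of a feasible matrix lie in $[0,1]$.

As is customary, algorithms are described in real arithmetic. Finite precision costs an arbitrarily small $\varepsilon$ in the ratio, which we omit. It does not affect the supremum $\alpha(q,k)$.

## 3. An existence theorem

**Theorem 1.** *Let $\alpha_1\ge\cdots\ge\alpha_k\ge0$. Every instance has an $(\alpha_1,\ldots,\alpha_k)$-expected approximate random $q$-cut if and only if*
$$\alpha_1+\frac{\alpha_2}q+\cdots+\frac{\alpha_k}{q^{k-1}}\le1.\tag{2}$$

**Proof.** Assume (2). Put $\alpha_{k+1}=0$, $A_j=u/(1-q^{-j})$ and $\lambda_j=(\alpha_j-\alpha_{j+1})/A_j$. Since $1/A_j=\sum_{i\le j}q^{1-i}$, we have
$$\lambda_j\ge0,\qquad\sum_j\lambda_j\le1,\qquad\sum_{j\ge i}\lambda_jA_j=\alpha_i.\tag{3}$$

Let $\sigma_i$ be optimal for criterion $i$. With probability $\lambda_j$, choose a map $h:[q]^j\to[q]$ uniformly among those whose $q$ fibres have equal size, and return $h(\sigma_1,\ldots,\sigma_j)$. With the remaining probability return any $q$-cut. The map $h$ separates two given distinct words with probability $(q^j-q^{j-1})/(q^j-1)=A_j$. By (3), every edge cut by $\sigma_i$ is cut with probability at least $\alpha_i$.

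Conversely, let $V=[q]^k$ and let $x,x'$ be independent uniform words. Choose unscaled weights so that $W_i(\sigma)$ is the probability that $x,x'$ first differ in position $i$ and $\sigma(x)\neq\sigma(x')$. The $q$-cut $x\mapsto x_i$ shows that $OPT_i=uq^{1-i}$. Every $\sigma$ satisfies $\sum_iW_i(\sigma)=\Pr[\sigma(x)\ne\sigma(x')]\le u$. Taking expectations gives (2). □

**Corollary 1.** *We have $\alpha^*(q,k)=A_k=u+u/(q^k-1)$.*

**Proof.** Take equal ratios in (2). □

Replacing the optimal cuts in this proof by Goemans–Williamson cuts guarantees $\alpha_{GW}A_k$ for $q=2$. This is about $0.586$ for $k=2$ and $0.502$ for $k=3$, but it is below $1/2$ for all $k\ge4$.

## 4. A randomized approximation algorithm

The algorithm **Product-Approx** is given in Table 1, where $\circ$ denotes the entrywise product. Step 4 is the rounding of [12].

**Table 1.** An algorithm for multi-criteria MAX-$q$-CUT

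| | **Product-Approx** |
|---|---|
| Input: | An instance and ratios $\alpha_1\ge\cdots\ge\alpha_k\ge0$ satisfying (2) |
| Step 1: | For each $i$, find an optimal solution $Y^i$ of (SDP$_i$) |
| Step 2: | For each $j$, let $R^j=(Y^1\circ\cdots\circ Y^j-q^{-j}J)/(1-q^{-j})$ |
| Step 3: | Let $R=\sum_j\lambda_jR^j+(1-\sum_j\lambda_j)I$, with $\lambda_j$ as in (3) |
| Step 4: | Draw independent centred Gaussian vectors $g^1,\ldots,g^q\in\mathbb R^V$ with covariance $R$, and return $\sigma(v)=\arg\max_a g^a_v$ |

Let $M_q$ be the expected maximum of $q$ independent standard Gaussians. Define
$$\theta_2=\frac2\pi,\qquad\theta_q=\frac{(M_q/u)^2-1}{q-1}\quad(q\ge3).$$
Since $M_3=3/(2\sqrt\pi)>2/3$ and $M_q\ge M_4>1$ for $q\ge4$, every $\theta_q$ is positive. Since $M_q^2\sim2\ln q$, we have $\theta_q\sim2(\ln q)/q$.

**Theorem 2.** ***Product-Approx** runs in polynomial time. Its expected ratio on criterion $i$ is at least $\alpha_i$ if $\alpha_i\le u$, and at least $u+\theta_q(\alpha_i-u)$ otherwise.*

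**Proof.** Write $Y^i=J/q+(Y^i-J/q)$ and expand the product in Step 2. One term is $q^{-j}J$, and the others are positive semidefinite by the Schur product theorem. Hence each $R^j$, and therefore $R$, is positive semidefinite with unit diagonal and entries at least $-1/(q-1)$. All the steps can thus be carried out in polynomial time.

We first bound the effect of Step 4. Let $f(z)=e_{\arg\max_az_a}$ for $z\in\mathbb R^q$. As in [12], the Hermite expansion of $f$ gives
$$E\langle e_{\sigma(v)},e_{\sigma(v')}\rangle=\Phi(R_{vv'}),\qquad\Phi(r)=\sum_{n\ge1}c_nr^n,\qquad c_n\ge0,\quad\sum_nc_n=1.$$
By symmetry, $E[f(z)z_a]=M_qe_a/(q-1)$ for a standard Gaussian $z$. So $c_1=qM_q^2/(q-1)^2$.

For $r\ge0$ we have $\Phi(r)\le r$. For $-1/(q-1)\le r\le0$ and $q\ge3$,
$$\Phi(r)\le c_1r+(1-c_1)r^2\le\Big(c_1-\frac{1-c_1}{q-1}\Big)r=\theta_qr .$$
For $q=2$ the even coefficients vanish and $c_1=2/\pi$, so again $\Phi(r)\le\theta_qr$ for $r\le 0$. In all cases $\theta_q\le1$ and $\Phi(r)\le\max\{r,\theta_qr\}$.

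Now fix $i$ and an edge $vv'$. Put $y=Y^i_{vv'}$ and $\delta=\alpha_i/u-1$. For $j\ge i$, the corresponding entry of $Y^1\circ\cdots\circ Y^j$ is at most $y$, so $1-R^j_{vv'}\ge(A_j/u)(1-y)$. By (3),
$$R_{vv'}\le r_0:=y-\delta(1-y).$$
Let $\delta'=\min\{\delta,\theta_q\delta\}$. If $\delta\ge0$, both $r_0$ and $\theta_qr_0$ are at most $y-\delta'(1-y)$. If $\delta<0$, the same holds because $r_0\ge0$ and $\delta'=\delta$. Therefore $\Phi(R_{vv'})\le y-\delta'(1-y)$.

This bound is affine and non-decreasing in $y$, and the $w_i$-average of $y$ is at most $\eta_i$. So (1) holds with $\delta'$. □

**Corollary 2.** *We have $\kappa(q,k)\ge\theta_q$. In particular, for every $k$,*
$$\alpha(2,k)\ge\frac12+\frac1{\pi(2^k-1)}.$$

**Proof.** Take every $\alpha_i$ equal to $A_k$. □

### 4.1. Discussion

For $q=2$ the analysis is asymptotically tight. Consider the instance in the proof of Theorem 1, and suppose that Step 1 returns the coordinate cuts. With every $\alpha_i$ equal to $A_k$, all off-diagonal entries of $R$ equal $-1/(2^k-1)$. The ratio is then $\frac12+\frac1\pi\arcsin\frac1{2^k-1}$.

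The factor $2/\pi$ is the weight of the linear part of the sign of a Gaussian. The sign of a coordinate on a low-dimensional sphere has a heavier linear part. To use this, we need a product of $k$ vector solutions that stays on one fixed sphere.

## 5. An improved algorithm for many criteria

In this section $q=2$. The octonions [3] are the space $\mathbb R^8=\mathbb R1\oplus\mathbb R^7$ with a bilinear product that has identity $1$ and satisfies $\|tz\|=\|t\|\|z\|$. Hence left multiplication by a unit octonion is orthogonal, and
$$\langle tz,t'z\rangle=\langle t,t'\rangle\|z\|^2.\tag{4}$$
For $g$ uniform on the sphere $S^7$, put
$$\nu=E|g_1|=\frac{32}{35\pi},\qquad\omega=8\nu^2=\frac{8192}{1225\pi^2}=0.6775\ldots$$

The algorithm **Oct-Approx** is given in Table 2. All its random choices are independent. Gaussian projection to a low dimension, as in Step 2, was used for Grothendieck-type problems in [8,9].

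**Table 2.** An algorithm for multi-criteria MAX-CUT

| | **Oct-Approx** |
|---|---|
| Step 1: | Solve each (SDP$_i$) and find unit vectors with $\langle x^i_v,x^i_{v'}\rangle=2Y^i_{vv'}-1$ |
| Step 2: | Draw standard Gaussian matrices $G_i$ with 7 rows. Let $s^i_v\in\mathbb R^7$ be the unit vector in the direction of $G_ix^i_v$, and let $t^i_v=(1+s^i_v)/\sqrt2$ |
| Step 3: | Draw uniform $Q_1,\ldots,Q_k\in O(8)$. Let $z^0_v=1$, $z^i_v=t^i_v\,(Q_iz^{i-1}_v)$ and $z_*=Q_k\cdots Q_11$ |
| Step 4: | Draw a uniform $g\in S^7$. Let $f_v=\operatorname{sign}\langle g,z^k_v\rangle$ and $b=8\nu2^{-k/2}\langle g,z_*\rangle$ |
| Step 5: | Round $F_v=(f_v-b)/(1+3\cdot2^{-k/2})$ independently |

**Theorem 3.** ***Oct-Approx** runs in polynomial time, and its expected ratio on every criterion is at least*
$$\frac12+\frac{\omega\,2^{-k-1}}{(1+3\cdot2^{-k/2})^2}.$$

The proof uses three classical facts. Let $P_n$ be the Gegenbauer polynomial of degree $n$ for $S^7$, normalized by $P_n(1)=1$. Thus $P_1(\tau)=\tau$ and $|P_n|\le1$ on $[-1,1]$.

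**(F1)** *Spherical harmonics* (see [10]). For unit vectors $z,z'$,
$$E_g[\operatorname{sign}\langle g,z\rangle\operatorname{sign}\langle g,z'\rangle]=\sum_{n\text{ odd}}\omega_nP_n(\langle z,z'\rangle).$$
Here $\omega_n$ is the squared norm of the degree-$n$ part of $\operatorname{sign}g_1$, so $\omega_n\ge0$, $\sum_n\omega_n=1$ and $\omega_1=\omega$. Moreover, let $p,y$ be unit vectors and let $y'$ be uniform among the unit vectors with $\langle y,y'\rangle=r$. Then $E[P_n(\langle p,y'\rangle)]=P_n(\langle p,y\rangle)P_n(r)$.

**(F2)** *Koornwinder's integral formula* [17]. The polynomial $P_{2l+1}(\tau)/\tau$ is the normalized Jacobi polynomial of degree $l$ and parameters $(5/2,1/2)$, evaluated at $2\tau^2-1$. For $0\le\tau\le1$ the formula gives
$$P_{2l+1}(\tau)=\tau\,E\Big[\Big(\tau^2-(1-\tau^2)B+2\mathrm i\,\tau\sqrt{(1-\tau^2)B}\,\cos\psi\Big)^l\Big],$$
where $B$ has the Beta$(3/2,2)$ distribution and $\psi$ is an independent random angle.

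**(F3)** *The Olkin–Pratt estimator* [19]. Let $X,X'\in\mathbb R^7$ consist of seven independent pairs of standard Gaussians with correlation $\rho$. Let $r$ be the cosine of the angle between $X$ and $X'$. Then
$$E[r\,\varphi(1-r^2)]=\rho,\qquad\text{where }\varphi(y)={}_2F_1(\tfrac12,\tfrac12;3;y).$$

**Proof of Theorem 3.** Since $8\nu<3$, every $F_v$ lies in $[-1,1]$. The running time is clearly polynomial.

*A product formula.* Let $t,t',z,z'$ be unit octonions and let $Q$ be uniform in $O(8)$. Condition on $y=Qz$, and let $p$ be the unit vector with $t'p=ty$. Then $\langle t(Qz),t'(Qz')\rangle=\langle p,Qz'\rangle$, and $\langle p,y\rangle=\langle t,t'\rangle$ by (4). The second part of (F1) gives
$$E\big[P_n(\langle t(Qz),t'(Qz')\rangle)\big]=P_n(\langle t,t'\rangle)\,P_n(\langle z,z'\rangle).\tag{5}$$

Fix an edge $vv'$ and a criterion $i$. Put $r_j=\langle s^j_v,s^j_{v'}\rangle$ and $\tau_j=\langle t^j_v,t^j_{v'}\rangle=(1+r_j)/2\in[0,1]$. By (F1) and $k$ applications of (5),
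$$E[f_vf_{v'}]=\sum_{n\text{ odd}}\omega_n\prod_{j=1}^kE[P_n(\tau_j)]\le E\Big[\sum_{n\text{ odd}}\omega_n|P_n(\tau_i)|\Big].\tag{6}$$

*A pointwise bound.* Write $\tau=\tau_i$ and $r=r_i$. The number raised to the power $l$ in (F2) has modulus at most $\tau^2+(1-\tau^2)B\le1$, and $E[B]=3/7$. So $|P_n(\tau)|\le\tau-\frac47\tau(1-\tau^2)$ for odd $n\ge3$. Since $\frac47(1-\omega)>\frac16$,
$$\sum_{n\text{ odd}}\omega_n|P_n(\tau)|\le\tau-\frac{\tau(1-\tau^2)}6=\frac{1+r}2-\frac{(1-r^2)(3+r)}{48}.\tag{7}$$

We claim that the right side is at most $\frac12(1+r\varphi(1-r^2))$. Equivalently,
$$-r\,\big(\varphi(1-r^2)-1\big)\le\frac{(1-r^2)(3+r)}{24}.\tag{8}$$
The series $\varphi(y)=1+y/12+\cdots$ has non-negative coefficients, which proves (8) for $r\ge0$. Gauss's formula gives $\varphi(1)=32/(9\pi)<1+\frac1{12}+\frac1{16}$. Hence $\varphi(y)\le1+y/12+y^2/16$ on $[0,1]$. For $r=-x<0$, inequality (8) now follows from
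$$\frac x{12}+\frac{x(1-x^2)}{16}\le\frac x{12}+\frac{1-x}8=\frac{3-x}{24}.$$
Combining (6)–(8) with (F3), we obtain
$$E[f_vf_{v'}]\le\frac{1+\langle x^i_v,x^i_{v'}\rangle}2=Y^i_{vv'}.$$

*The gain.* Applying (5) with $n=1$ and $t'=1$ gives $E\langle z^k_v,z_*\rangle=2^{-k/2}$. For a unit vector $z$ we have $E_g[\operatorname{sign}\langle g,z\rangle\,\langle g,z_*\rangle]=\nu\langle z,z_*\rangle$. Hence $E[f_vb]=\omega2^{-k}$. Also $E[b^2]=\omega2^{-k}$, because $E[g_1^2]=1/8$.

With $Z=(1+3\cdot2^{-k/2})^2$, it follows that
$$C_i(F)\le\frac{\eta_i-\omega2^{-k}}Z\le\eta_i-\frac{\omega2^{-k}}Z(1-\eta_i).$$
The result follows from (1). □

## 6. The limiting constant

Write $\alpha(q,k)=u(1+\delta_k)$. Then $\kappa(q,k)=(q^k-1)\delta_k$, and Corollaries 1 and 2 give $0<\delta_k\le1/(q^k-1)$. We show that an arbitrary algorithm can trade one criterion for a gain that is almost $q$ times larger.

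**Theorem 4.** *For all $q\ge2$ and $k\ge1$,*
$$\delta_k\ge\frac{q\,\delta_{k+1}}{\big(1+q^{3/2}\sqrt{\delta_{k+1}}\big)^2}.$$

**Proof.** Fix $0<\delta<\delta_{k+1}$ and a polynomial-time algorithm **Al** with ratio $u(1+\delta)$ for $k+1$ criteria. Put $\beta=(q-1)\delta$, and let $\varepsilon>0$ be a small constant. Given an instance with $k$ criteria, define
$$m_i(\sigma)=\sum_{vv'\in E}w_i(vv')\,\frac{e_{\sigma(v)}+e_{\sigma(v')}}2,\qquad m_y=\sum_iy_im_i\quad(y\in\mathbb R^k).$$
Let $\Lambda$ be the set of probability vectors in $\mathbb R^k$. We use the spare criterion to force these means to be large, and then we subtract a mean.

*Forcing one mean.* Let $\lambda\in\Lambda$. Then $m_\lambda(\sigma)=\sum_v\mu(v)e_{\sigma(v)}$ for a probability distribution $\mu$ on $V$. Take $q$ disjoint copies of the instance, with weights divided by $q$. The optima are unchanged.

Add a criterion that joins vertex $v$ of each copy to vertex $v'$ of each other copy, with weight proportional to $\mu(v)\mu(v')$. Its optimum is 1. Run **Al**, and let $\sigma_1,\ldots,\sigma_q$ be the restrictions of its output to the copies. By (1), the average of $E\langle m_\lambda(\sigma_a),m_\lambda(\sigma_{a'})\rangle$ over $a\ne a'$ is at most $-\delta$.

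Let $D_\lambda$ be the law of $\sigma_a$ for a uniform $a$. It has ratio $u(1+\delta)$ on the $k$ original criteria. Expanding $\|\sum_am_\lambda(\sigma_a)\|^2\ge0$ gives
$$E_{D_\lambda}\|m_\lambda\|^2\ge\beta.$$

*Forcing all means.* For a distribution $D$, let $\Gamma(D)$ be the matrix with entries $E_D\langle m_i,m_j\rangle\in[-1,1]$. Fix a finite rational $\varepsilon$-net of $\Lambda$ in the $\ell_1$ norm. Let $\mathcal D$ be the set of mixtures of the $D_\lambda$ with $\lambda$ in the net.

For every $\lambda\in\Lambda$, some $D\in\mathcal D$ satisfies $\lambda^T\Gamma(D)\lambda\ge\beta':=\beta-2\varepsilon$. This expression is affine in $D$ and convex in $\lambda$. By the minimax theorem, a single $D\in\mathcal D$ satisfies
$$M:=\min_{\lambda\in\Lambda}\lambda^T\Gamma(D)\lambda\ge\beta'.$$
At a minimizer $\lambda$, first-order optimality gives $(\Gamma(D)\lambda)_i\ge M$ for all $i$. Put $y=(\beta'/M)\lambda$. Then $y\ge0$, $\sum_iy_i\le1$, $(\Gamma(D)y)_i\ge\beta'$ for all $i$, and $y^T\Gamma(D)y\le\beta'$.

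Such a pair $(D,y)$ can be found approximately. A constant number of runs of **Al** estimates the matrices $\Gamma(D_\lambda)$ for all net points, entrywise within $\varepsilon$, with probability at least $1-\varepsilon$. We then search a grid of constant size for the mixture coefficients and for $y$. When the estimates are accurate, this yields $D\in\mathcal D$ and $b=m_y$ with $\|b\|\le1$ and
$$E_D\langle m_i,b\rangle\ge\beta-O(\varepsilon)\ \text{ for all }i,\qquad E_D\|b\|^2\le\beta+O(\varepsilon).\tag{9}$$

*Subtracting the mean.* Put
$$\ell(\sigma)=1+(q-1)\|b(\sigma)\|\in[1,q],\qquad F_v=\frac{e_{\sigma(v)}-b(\sigma)}{\ell(\sigma)}.$$
The point $F_v$ is a convex combination of $e_{\sigma(v)}$ and a vector of norm at most $1/(q-1)$, so $F_v\in\Delta$. Let $Z=E_D[\ell^2]$. By (9) and Minkowski's inequality, $1\le Z\le(1+q^{3/2}\sqrt\delta)^2$ for small $\varepsilon$.

Sample $\sigma$ from $D$ reweighted by $\ell^2/Z$. This is done by accepting a sample of $D$ with probability $\ell^2/q^2$, and a constant number of trials succeeds with probability at least $1-\varepsilon$. Round $F$ independently. The reweighting cancels the denominators $\ell$, so (1) and (9) give
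$$C_i(F)\le\frac{\eta_i-\delta(1-\eta_i)-2E_D\langle m_i,b\rangle+E_D\|b\|^2}Z\le\eta_i-\frac{q\delta}Z(1-\eta_i)+O(\varepsilon).$$

If the search or the sampling fails, return any $q$-cut. Since $1-\eta_i\ge1/2$, the whole algorithm has ratio $u(1+q\delta/Z)-O(\varepsilon)$. Let $\varepsilon\to0$ and then $\delta\to\delta_{k+1}$. □

**Corollary 3.** *The limit $\kappa_q$ exists for every $q$, and $\kappa_2\ge\omega$.*

**Proof.** Put $Z_k=(1+q^{3/2}\sqrt{\delta_k})^2$. By Theorem 4, the positive sequence $q^k\delta_k/(Z_1\cdots Z_k)$ is non-increasing. The product $\prod_kZ_k$ converges because $\delta_k\le1/(q^k-1)$. So $q^k\delta_k$ converges, and $\kappa(q,k)$ has the same limit. Theorem 3 gives the bound on $\kappa_2$. □

## 7. Inapproximability

We start from a single graph $H$ of total weight at most 1, with cut function $W_H$ and a probability distribution $\mu$ on its vertices. Put $m(\sigma)=\sum_v\mu(v)e_{\sigma(v)}$. Call a triple $(c,s,t)$ of positive numbers *hard* if, for every $\varepsilon>0$, it is **NP**-hard to distinguish the following cases.

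- YES: some $q$-cut has $W_H(\sigma)\ge c-\varepsilon$.
- NO: every $q$-cut has $W_H(\sigma)\le s-t\|m(\sigma)\|^2+\varepsilon$.

The term $t\|m(\sigma)\|^2$ penalizes unbalanced cuts. The other $k-1$ criteria will force the cut to be unbalanced.

**Proposition 1.** *Assume $\mathbf{NP}\neq\mathbf{RP}$. If $(c,s,t)$ is hard and $N=q^{k-1}$, then*
$$\delta_k\Big(N-1+\frac{uc}t\Big)\le\frac{s-uc}t.\tag{10}$$

**Proof.** Use the vertex set $[q]^{k-1}\times V(H)$, and let $\sigma_a$ be the restriction of $\sigma$ to the copy indexed by the word $a$. Draw $a,a'$ uniformly and $v,v'$ from $\mu$, all independently.

For $i<k$, let $W_i(\sigma)$ be the probability that $a,a'$ first differ in position $i$ and $\sigma(a,v)\ne\sigma(a',v')$. Let $W_k(\sigma)=E_a[W_H(\sigma_a)]$. These are unscaled cut functions, and $\sum_{i<k}OPT_i=1-1/N$.

The probability that $\sigma(a,v)\ne\sigma(a',v')$ is at most $u$. The event $a=a'$ contributes $(u/N)(1-E_a\|m(\sigma_a)\|^2)$ to it. Hence
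$$\frac Nu\sum_{i<k}W_i(\sigma)\le N-1+E_a\|m(\sigma_a)\|^2.$$

Put $T=(N/u)\sum_{i<k}W_i+W_k/t$. In the NO case, every $q$-cut has $T\le N-1+(s+\varepsilon)/t$. In the YES case, an algorithm with ratio $u(1+\delta)$ has
$$E[T]\ge(1+\delta)\big(N-1+u(c-\varepsilon)/t\big).$$
If $\delta$ violates (10), this exceeds the NO bound by a constant when $\varepsilon$ is small. As $T$ is bounded by a constant, the output then exceeds the NO bound with constant probability. This would give $\mathbf{NP}=\mathbf{RP}$. □

Next we track the balance of a cut through the reduction of Khot, Kindler, Mossel and O'Donnell [16]. Fix a rational $0<\rho<1$ with $\rho\le1/(q-1)$. Let $X,X'$ be standard Gaussians with correlation $-\rho$. Define $\Psi(p)=\Pr[X\le\xi,\ X'\le\xi]$, where $\Pr[X\le\xi]=p$.

**Proposition 2.** *Assume UGC. Suppose that $s,t>0$ and that every probability vector $(p_1,\ldots,p_q)$ satisfies*
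$$1-\sum_j\Psi(p_j)\le s-t\Big\|\sum_jp_je_j\Big\|^2.\tag{11}$$
*Then $(u(1+\rho),s,t)$ is hard.*

**Proof.** Take a bipartite unique game with sides $A,B$ and label set $[L]$. The bijection $\pi_{ab}$ maps labels of $b\in B$ to labels of $a\in A$. By UGC, for each $\gamma>0$ there is an $L$ for which it is **NP**-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.

Let $K$ be the Markov operator on $[q]$ that moves to a uniformly chosen different colour with probability $u(1+\rho)$, and otherwise stays. Its non-trivial eigenvalues equal $-\rho$.

The graph $H$ has vertex set $B\times[q]^L$. Choose a random constraint $ab$, and independently a second random constraint $ab'$ at the same vertex $a$. Choose a uniform $x\in[q]^L$, and obtain $x'$ from $x$ by applying $K^{\otimes L}$. The weight of an edge is the probability that it equals $\{(b,x\circ\pi_{ab}),(b',x'\circ\pi_{ab'})\}$. Loops are discarded. Let $\mu$ be the law of $(b,x\circ\pi_{ab})$.

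If a labelling has value at least $1-\gamma$, then $\sigma(b,x)=x_{\mathrm{label}(b)}$ has weight at least $u(1+\rho)-2\gamma$.

Suppose instead that the game has value at most $\gamma$, and let $\sigma$ be any $q$-cut. Put $f_{a,j}(x)=\Pr_b[\sigma(b,x\circ\pi_{ab})=j]$ and $p_{a,j}=E_x[f_{a,j}(x)]$. Then
$$W_H(\sigma)=1-E_a\sum_j\langle f_{a,j},K^{\otimes L}f_{a,j}\rangle.$$

We use Theorem 3.1 of Dinur, Mossel and Regev [11], which builds on [18]. For each $\varepsilon>0$ it gives $d$ and $\zeta>0$, independent of $L$, with the following property. If all degree-$d$ influences of $f:[q]^L\to[0,1]$ are below $\zeta$, then $\langle f,K^{\otimes L}f\rangle\ge\Psi(E[f])-\varepsilon$.

Call $a$ bad if some $f_{a,j}$ has a coordinate $l$ of degree-$d$ influence at least $\zeta$, and label $a$ by such an $l$. By convexity, for at least a $\zeta/2$ fraction of the constraints $ab$, the coordinate $\pi_{ab}^{-1}(l)$ has degree-$d$ influence at least $\zeta/2$ on the indicator of $\sigma(b,\cdot)=j$. Over all colours, each $b$ has at most $2qd/\zeta$ coordinates of such influence. Labelling $b$ by a random one shows that $\Pr[a\text{ is bad}]\cdot\zeta^2/(4qd)\le\gamma$.

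So $\Pr[a\text{ is bad}]\le\varepsilon$ for small $\gamma$. Since $E_a\sum_jp_{a,j}e_j=m(\sigma)$, condition (11) and Jensen's inequality give
$$W_H(\sigma)\le E_a\Big[1-\sum_j\Psi(p_{a,j})\Big]+(q+1)\varepsilon\le s-t\|m(\sigma)\|^2+(q+1)\varepsilon.\qquad\square$$

**Theorem 5.** *Assume $\mathbf{NP}\ne\mathbf{RP}$.*

- *(a) There is a constant $A<1$ such that $\kappa(2,k)\le A$ for all $k$.*
- *(b) Under UGC, one can take $A=2-1/\alpha_{GW}$.*
- *(c) Under UGC, $\kappa(q,k)\le(2+o(1))(\ln q)/q$ as $q\to\infty$, uniformly in $k$.*

**Proof.** First let $q=2$, and suppose that $(c,s,s)$ is hard with $A:=2-c/s\in(0,1)$. Then (10) reads $\delta_k\le A/(2^k-A)$, so $\kappa(2,k)\le A$.

(a) There are constants $0<p<c<1$ such that, for graphs of total weight 1, it is **NP**-hard to distinguish maximum cut at least $c$ from maximum cut at most $p$ [2,14]. Scale the weights by $x$ and add a disjoint edge of weight $1-x$. This multiplies both $1-c$ and $1-p$ by $x$. Taking $x$ small, we may assume that $c(2-p)>1$.

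Let $\mu(v)$ be half the weight of the edges at $v$. Every cut edge meets both sides of the cut, so $W_H(\sigma)\le1-|m(\sigma)|$. In the NO case,
$$W_H(\sigma)\le\min\{p,\,1-|m(\sigma)|\}\le\frac{1-m(\sigma)^2}{2-p},$$
as one checks separately for $|m(\sigma)|\le1-p$ and $|m(\sigma)|\ge1-p$. So $(c,s,s)$ is hard with $s=1/(2-p)$, and $A=2-c(2-p)<1$.

(b) Write $-\rho=\cos\vartheta$ with $\pi/2<\vartheta<\pi$. For the vector $(p,1-p)$, the left side of (11) is the probability $S(\vartheta)$ that $\xi$ separates $X$ from $X'$. The derivative of the bivariate normal distribution function with respect to the correlation is its density. This gives
$$S(\vartheta)=\frac1\pi\int_0^\vartheta\exp\Big(-\frac{\xi^2}{1+\cos\psi}\Big)\,d\psi .$$
The integrand is non-increasing, and $S(\pi/2)=2p(1-p)$. Hence
$$S(\vartheta)\le\frac{2\vartheta}\pi S(\pi/2)=\frac\vartheta\pi\big(1-(2p-1)^2\big).$$
Proposition 2 applies with $s=t=\vartheta/\pi$ and $c=(1-\cos\vartheta)/2$. The infimum of $s/c$ over the admissible $\vartheta$ is $\alpha_{GW}$.

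(c) Let $q\ge4$ and $\rho=1/(q-1)$, so that $c=u(1+\rho)=1$. The Hermite expansion of the indicator of $X\le\xi$ gives $\Psi(p)=\sum_{n\ge0}(-\rho)^nh_n$, where $h_n\ge0$, $\sum_nh_n=p$ and $h_0=p^2$.

Also $h_1=p^2y^2$ with $y=E[X\mid X\le\xi]$. Jensen's inequality gives $e^{y^2}\le E[e^{yX}]/p=e^{y^2/2}/p$. Using $2x^2\ln(1/x)\le1$ at $x=qp$, we get
$$h_1\le2p^2\ln(1/p)\le2p^2\ln q+q^{-2}.$$
Therefore $\Psi(p)\ge p^2(1-2\rho\ln q)-\rho q^{-2}-\rho^3p$. Since $\sum_jp_j^2=1/q+u\|\sum_jp_je_j\|^2$, condition (11) holds with
$$s=u+\frac{\rho(2\ln q+1)}q+\rho^3,\qquad t=u(1-2\rho\ln q)\in(0,u).$$
Now (10) gives $N\delta_k\le(s-u)/t$. So $\kappa(q,k)\le q(s-u)/t=(2+o(1))(\ln q)/q$, and this bound does not depend on $k$. □

**Corollary 4.** *Assume $\mathbf{NP}\ne\mathbf{RP}$ and UGC. As $q\to\infty$, uniformly in $k$,*
$$\alpha(q,k)=1-\frac1q+(2+o(1))\frac{\ln q}{q^{k+1}}.$$

**Proof.** Combine Corollaries 1 and 2 with Theorem 5(c). □

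This completes the proof of the Main Theorem.

## 8. Concluding remarks

Table 3 compares the bounds for MAX-CUT with few criteria.

**Table 3.** Expected ratios for MAX-CUT

| $k$ | Algorithm in [1] | Corollary 2 | Upper bound on $\alpha(2,k)$ (UGC, $\mathbf{NP}\ne\mathbf{RP}$) | $\alpha^*(2,k)$ |
|---|---|---|---|---|
| 2 | 0.5429 | 0.6061 | 0.6374 | 2/3 |
| 3 | 0.5 | 0.5454 | 0.5604 | 4/7 |
| 4 | 0.5 | 0.5212 | 0.5285 | 8/15 |

The main open question is the value of $\kappa_2$. Under the two assumptions it lies between $0.677$ and $0.862$, and we have no reason to think that either bound is exact.

For $q\ge3$ we know no analogue of **Oct-Approx**. Projection to a low dimension preserves antipodal pairs exactly, but it does not preserve the inner product $-1/(q-1)$. It would be interesting to know whether **Product-Approx** attains $\kappa_q$ for each fixed $q\ge3$.
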